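# Slow Local Convergence of a Smoothing Newton Algorithm at Biactive Solutions of Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the local speed of the smoothing Newton algorithm of Huang and Sun at a solution with biactive complementarity constraints. We assume the MPCC-LICQ, second-order sufficiency, and positive multipliers for the biactive pairs and the active inequalities. The algorithm has a forcing exponent $\gamma\in(0,1)$, a backtracking factor $\delta$ and an effective Armijo constant $\bar\sigma$.

For all parameter values, starting points near the smoothing path but not too well centered require a number of iterations that grows without bound as the initial smoothing parameter decreases. We find its exact order. If $\bar\sigma>1/(2+\gamma)$, these runs converge sublinearly. If $\bar\sigma<1/(2+\gamma)$ and $\delta\le(1+\gamma)/(2+\gamma)$, every sufficiently small stepsize $s=\delta^j$ is repeated forever from an open set of iterates, with convergence factor $(1-s)^{1/(2+\gamma)}+O(s^2)$. For $\gamma<1/3$, a predictor-corrector variant converges locally with order $1+\gamma$.

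**Key words:** Mathematical program with complementarity constraints, smoothing Newton algorithm, line search, rate of convergence.

**AMS subject classifications:** 90C30, 90C33, 65K05.

## 1 Introduction

We consider the mathematical program with complementarity constraints (MPCC)

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ \ h(x)=0,\ \ \min\{G(x),H(x)\}=0, \tag{1.1}$$

where $x\in\Re^n$ and all functions are four times continuously differentiable.

Huang and Sun [10] solve (1.1) by applying a damped Newton method to a smoothed and regularized KKT system $\mathcal H(z)=0$, in which the smoothing parameter $\mu$ is one of the unknowns. Their analysis is global and allows biactive constraints, but gives no rate. The method follows the framework of [14, 9], which is superlinearly convergent for complementarity problems under a nonsingularity condition. It is therefore natural to ask how fast it is at a biactive solution of (1.1). Table 1 of [10] adds interest to this question: some very small problems take more than a hundred iterations.

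Several other methods are locally superlinear at regular biactive solutions, among them SQP [6], the active-set Newton method [11], the semismooth Newton method [8] and SQP with complementarity constraints [12]. For smoothing methods, the path of solutions is studied in [1], and a superlinear smoothing SQP method is given under a nondegeneracy condition in [3]. We know of no rate for the algorithm of [10].

We show that the algorithm can be arbitrarily slow at *every* biactive solution satisfying the regularity conditions of Assumption 2.1. Theorem 4.1 counts the iterations needed to leave a nearby starting point, and proves sublinear convergence when the Armijo constant exceeds $1/(2+\gamma)$. Theorem 4.2 concerns smaller Armijo constants and $\delta\le(1+\gamma)/(2+\gamma)$, which covers the values used in [10]. There the line search can lock onto any sufficiently small stepsize. The resulting convergence factor is, to leading order, independent of the problem.

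The closest earlier observations concern Newton's method on primal formulations. M. H. Wright [15] showed that the first Newton step after a reduction of a barrier parameter can be poor. Chan, Golub and Mulet [2] addressed the small convergence region caused by a smoothed square root. A similar scaling is at work here, but its interaction with the line search makes the loss of speed permanent. The remedy in Proposition 4.1 adapts the two-step schemes known for penalty and barrier methods [7, 4].

Section 2 states the assumptions and the algorithm. Section 3 rewrites one iteration in scaled variables. The rates are proved in Section 4, and Section 5 compares them with the experiments of [10].

Norms are Euclidean unless stated otherwise. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A subscript $k$ denotes the value at the $k$-th iterate, and a superscript $+$ the value at the next iterate.

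## 2 Preliminaries

Let $x^*$ be feasible, and let $\mathcal B:=\{i:G_i(x^*)=H_i(x^*)=0\}$ be the biactive set. For $i\in\mathcal B$, put $A_i:=[\nabla G_i(x^*),\nabla H_i(x^*)]$. We list the other active constraints as $r_j$, $j\in\mathcal J$. These are $-G_i$ or $-H_i$ for the non-biactive pairs, the active $g_i$, and all $h_i$. Their gradients $\nabla r_j$ are evaluated at $x^*$. Let $V$ be the span of the $\nabla r_j$ and the columns of the $A_i$.

**Assumption 2.1** *The set $\mathcal B$ is nonempty, and the following hold.*

*(a) The $\nabla r_j$ and the columns of the $A_i$ are linearly independent (MPCC-LICQ).*

*(b) There are $\pi_i=(\Lambda_i,\Gamma_i)>0$ and $\bar\nu_j$, with $\bar\nu_j>0$ for the active inequalities, such that $x^*$ is a critical point of*
$$\mathcal L:=f-\sum_{i\in\mathcal B}(\Lambda_iG_i+\Gamma_iH_i)+\sum_{j\in\mathcal J}\bar\nu_jr_j .$$

*(c) $\nabla^2\mathcal L(x^*)$ is positive definite on $V^\perp$.*

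This assumption is in force throughout. The simplest example is

$$\text{Minimize } x_1+x_2\quad\text{subject to}\quad\min\{x_1,x_2\}=0. \tag{2.1}$$

Following [10], let $z:=(\mu,x,\lambda^\phi,\lambda^g,\lambda^h)$ and

$$\Phi_i:=G_i+H_i-\sqrt{G_i^2+H_i^2+4\mu^2},\qquad \Theta_i:=\tfrac12\Big(\lambda^g_i+\sqrt{(\lambda^g_i)^2+4\mu^2}\Big),$$
$$\Psi_i:=\lambda_i^g-g_i-\sqrt{(\lambda_i^g+g_i)^2+4\mu^2}.$$

For a regularization parameter $c>0$, define

$$\mathcal H(z):=\begin{bmatrix}\mu\\ \nabla f-\sum\lambda_i^\phi\nabla_x\Phi_i+\sum\Theta_i\nabla g_i+\sum\lambda^h_i\nabla h_i+c\mu x\\ \Phi+c\mu\lambda^\phi\\ \Psi+c\mu\lambda^g\\ -h+c\mu\lambda^h\end{bmatrix},\qquad N(z):=\|\mathcal H(z)\|.$$

**Algorithm 2.1** *([10, Algorithm 4.1])*

**Step 0** *Choose $\beta,\gamma,\delta,\sigma\in(0,1)$ and put $\bar\sigma:=\sigma(1-\beta)$. Choose an admissible $z^0$, that is, one with $\mu_0>0$ and $\beta N_0\le\mu_0$.*

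**Step 1** *With $\alpha_k:=\beta N_k\min\{1,N_k^\gamma\}$ and $e^1:=(1,0,\dots,0)$, solve*
$$\mathcal H'(z^k)\Delta z^k=-\mathcal H(z^k)+\alpha_ke^1. \tag{2.2}$$

**Step 2** *Let $s_k$ be the largest $s\in\{1,\delta,\delta^2,\dots\}$ with $N(z^k+s\Delta z^k)\le(1-\bar\sigma s)N_k$. Set $z^{k+1}:=z^k+s_k\Delta z^k$ and return to Step 1.*

Here $\mathcal H'$ is the exact Jacobian. All iterates below have $N\le1$. We put

$$\tau:=\frac{\alpha}{\mu}=\frac{\beta N^{1+\gamma}}{\mu},\qquad \theta:=1-s+s\tau,\qquad\omega:=\frac s\theta-s=\frac{s^2(1-\tau)}{\theta}.$$

A step of size $s$ replaces $\mu$ by $\theta\mu$. Hence

$$\tau^+=\tau\,(N^+/N)^{1+\gamma}/\theta. \tag{2.3}$$

## 3 Scaled Reformulation of the Newton Step

For $\mu>0$, write $x=x^*+\mu X$, and $\lambda_i^g=\mu\ell_i$ for the inactive inequalities. Put $\xi_i:=A_i^TX$ for $i\in\mathcal B$, and complete $\xi$ to a system of linear coordinates $(\xi,\zeta)$ for $(X,\ell)$. Let $\lambda:=\lambda^\phi_{\mathcal B}$, and let $\nu$ collect the multipliers of the $r_j$. We set

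$$v:=(\xi,\lambda,\nu),\qquad w:=(v,\zeta).$$

We split the residual into three parts:

- $P$ is the orthogonal projection onto $V$ of the second block of $\mathcal H$.
- $Q_i:=(\Phi_i+c\mu\lambda_i)/\mu$ for $i\in\mathcal B$.
- $S$ consists of the $V^\perp$-component of the second block and the remaining constraint rows, all divided by $\mu$.

With $F(\mu,w):=(P,Q,S)$, we have

$$N^2=\|P\|^2+\mu^2\big(1+\|Q\|^2+\|S\|^2\big). \tag{3.1}$$

Let $\varphi(a,b):=a+b-\sqrt{a^2+b^2+4}$.

**Lemma 3.1** *Near $\{\mu=0,\ \nu=\bar\nu\}$, $F$ extends to a $C^2$ map, and $(P,Q)$ to a $C^3$ map. At $\mu=0$,*

$$P=\sum_{i\in\mathcal B}A_i\big(\pi_i-\lambda_i\nabla\varphi(\xi_i)\big)+\sum_{j\in\mathcal J}(\nu_j-\bar\nu_j)\nabla r_j,\qquad Q_i=\varphi(\xi_i)+c\lambda_i. \tag{3.2}$$

*There is a unique $\bar w$ with $\nu=\bar\nu$ and $F(0,\bar w)=0$, and $F_w(0,\bar w)$ is nonsingular. Moreover, $W_i:=-\bar\lambda_i\nabla^2\varphi(\bar\xi_i)$ is positive definite, and with $b_i:=\nabla\varphi(\bar\xi_i)=\pi_i/\bar\lambda_i$,*

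$$\kappa_i:=b_i^TW_i^{-1}b_i\ge\sqrt{2/(\Lambda_i\Gamma_i)}.$$

**Proof.** For $i\in\mathcal B$ we have $\Phi_i=\mu\varphi(G_i/\mu,H_i/\mu)$, and the arguments of $\varphi$ are $C^3$ in $(\mu,X)$. For an inactive inequality, $\Theta_i=\mu\hat\theta(\ell_i)$ with $\hat\theta(\ell):=(\ell+\sqrt{\ell^2+4})/2$. All other square roots have positive arguments at $\mu=0$. The rows that were divided by $\mu$ vanish at $\mu=0$. This gives the extension and (3.2).

Fix $i\in\mathcal B$ and drop the index. The equation $\lambda\nabla\varphi(\xi)=\pi$ says that $\xi/\sqrt{\|\xi\|^2+4}=(1,1)-\pi/\lambda$. It is solvable, and then uniquely, exactly when $t:=\lambda-\Lambda-\Gamma$ satisfies $t^2<2\Lambda\Gamma$. In that case $\lambda>0$ and

$$\varphi(\xi)=\frac{2t}{\sqrt{2\Lambda\Gamma-t^2}}.$$

This function of $\lambda$ increases from $-\infty$ to $+\infty$, with slope at least $\sqrt{2/(\Lambda\Gamma)}$. So $\varphi(\xi)+c\lambda$ has exactly one zero $\bar\lambda$. Since $\varphi$ has a negative definite Hessian, $W$ is positive definite. Differentiating $\lambda\nabla\varphi(\xi)=\pi$ gives $W\xi'=b$, so the slope at $\bar\lambda$ is $\kappa$. Since $\kappa+c>0$, the MPCC-LICQ shows that the Jacobian $M$ of (3.2) at $\bar v$ is nonsingular.

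At $\mu=0$ and $v=\bar v$, the components of $S$ are:

- $2\ell_i$, for the inactive inequalities;
- $c\bar\nu_j-2\nabla r_j^TX$ for the active inequalities, and $c\bar\nu_j-\nabla r_j^TX$ for the other $r_j$;
- the projection onto $V^\perp$ of $\nabla^2\mathcal L(x^*)X+cx^*+\sum\hat\theta(\ell_i)\nabla g_i(x^*)$.

By Assumption 2.1, these determine $\ell$, the $V$-component of $X$ and its $V^\perp$-component in turn, each with a nonsingular derivative. As (3.2) does not involve $\zeta$, the matrix $F_w(0,\bar w)$ is block triangular and nonsingular. □

The zeros of $F(\mu,\cdot)$ near $\bar w$ form the *smoothing path*. It ends at the point $\bar z$ with coordinates $(0,\bar w)$. Near $(0,\bar w)$ we have $\|w-\bar w\|=O(\|F\|+\mu)$, a fact used below without further mention. Note from (3.1) that a small residual $N$ does not force the centering error $Q$ to be small.

Decompose $P=U+R$, where

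$$U\in V_1:=\operatorname{span}\{A_i\pi_i,\nabla r_j\},\qquad R=\sum_iA_it_i\ \text{ with }\ b_i^TW_i^{-1}t_i=0.$$

Put

$$Y:=-\sum_i\frac{Q_i}{\kappa_i+c}A_ib_i\in V_1,\qquad y:=\|Y\|\asymp\|Q\|,\qquad\chi_i:=\frac c{\kappa_i+c}.$$

Define a linear map $D$ on $V_1$ by $DA_i\pi_i=\chi_iA_i\pi_i$ and $D\nabla r_j=0$. Its eigenvectors do not depend on $c$. So by Lemma 3.1,

$$\|D\|=O(\min\{1,c\}),\ \text{ with a constant independent of }c. \tag{3.3}$$

An argument $(s)$ will denote the value at the trial point $z+s\Delta z$.

**Lemma 3.2** *There is $\varrho_0>0$ with the following property. If $\|w-\bar w\|\le\varrho_0$, $\tau\le1$ and $N\le\varrho_0\tau$, then $\mathcal H'(z)$ is nonsingular and, uniformly for $s\in(0,1]$,*

$$\begin{aligned}U(s)&=(1-s)U+\omega(\tau Y-DU)+O(E),\\ R(s)&=(1-s-\omega)R+O(E),\\ Y(s)&=\tfrac{1-s}\theta\,Y+\omega D\big((I-D)U+\tau Y\big)+O(E),\\ S(s)&=\tfrac{1-s}\theta\,S+O\big(s^2\theta^{-1}(N+\tau y+\tau\|S\|^2)\big),\end{aligned}$$

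*where $E:=s^2\theta^{-1}\big[\mu+(N+\tau y)(y+N/\tau)\big]$.*

**Proof.** Let $(\Delta\mu,\Delta w)$ be the image of $\Delta z$ under the differential of the change of coordinates. For example, $\Delta X=(\Delta x-X\Delta\mu)/\mu$. Then (2.2) becomes

$$\Delta\mu=-(1-\tau)\mu,\qquad F_\mu\Delta\mu+F_w\Delta w=-(P,\tau Q,\tau S), \tag{3.4}$$

which is uniquely solvable. Since $X(s)=(\mu X+s\Delta x)/(\theta\mu)=X+(s/\theta)\Delta X$, and likewise for $\ell$,

$$(\xi,\zeta)(s)=(\xi,\zeta)+\tfrac s\theta(\Delta\xi,\Delta\zeta),\qquad(\lambda,\nu)(s)=(\lambda,\nu)+s(\Delta\lambda,\Delta\nu). \tag{3.5}$$

By (3.4), $\|\Delta w\|=O(N+\tau y+\tau\|S\|)=O(\varrho_0\tau)$. As $\theta\ge\tau$, the displacement (3.5) is $O(s\varrho_0)$, so all trial points stay near $\bar w$.

Write $(P,Q)=F^0(v)+\mu F^1(\mu,w)$, where $F^0$ is given by (3.2) and $F^1$ is $C^2$. Then (3.4) gives $(F^0)'(v)\Delta v=-(P,\tau Q)+O(\mu)$. Hence $\|\Delta v\|=O(N+\tau y)$. Also $\|v-\bar v\|=O(N+y)$.

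Now expand at the trial point, using $s/\theta=s+\omega$ and $1-s\tau/\theta=(1-s)/\theta$. The Taylor remainder of $(P,Q)$ is $O(s^2\theta^{-2}\|\Delta v\|^2+s^2\mu)=O(E)$. In the terms multiplied by $\omega$, replacing $(F^0)'(v)$ by $M$ and dropping the $O(\mu)$ terms also costs $O(E)$. Thus

$$P(s)=(1-s)P+\omega\sum_iA_iW_i\Delta\xi_i+O(E),\qquad Q_i(s)=\tfrac{1-s}\theta Q_i-\omega c\Delta\lambda_i+O(E), \tag{3.6}$$

where $\Delta v$ may be taken to solve $M\Delta v=-(P,\tau Q)$.

Let $a_ib_i+t_i$ be the coefficient of $A_i$ in $P$, and put $m_i:=-Q_i/(\kappa_i+c)$. The equations for the pair $i$ are

$$W_i\Delta\xi_i-b_i\Delta\lambda_i=-a_ib_i-t_i,\qquad b_i^T\Delta\xi_i+c\Delta\lambda_i=-\tau Q_i .$$

Their solution is $\Delta\lambda_i=(1-\chi_i)a_i+\tau m_i$ and $W_i\Delta\xi_i=(\tau m_i-\chi_ia_i)b_i-t_i$. Substitution in (3.6) gives the first three formulas.

The same expansion gives

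$$S(s)=\tfrac{1-s}\theta S+O\big(\omega(\mu+\|\Delta v\|)+s^2\theta^{-2}\|\Delta w\|^2+s^2\mu^2\big),$$

and the last formula follows from $\theta\ge\tau$. □

The cause of slow convergence is visible in (3.5): the scaled variables and the multipliers move with different stepsizes. This feeds the term $\omega\tau Y$ into the stationarity residual, and $\tau Y$ can be much larger than $N$.

## 4 Analysis of the Convergence Rate

**Theorem 4.1** *Let Assumption 2.1 hold, and fix $c>0$ and $\beta,\gamma,\delta,\sigma\in(0,1)$. There are $\varrho,\Omega_*,C>0$ such that the following hold for every admissible $z^0$ with*

$$\|w^0-\bar w\|\le\varrho\quad\text{and}\quad\bar\Omega:=\|Q(z^0)\|\,\mu_0^{\gamma-1}\ge\Omega_* .$$

*(i) The first index $K$ with $N_K\le\mu_0/2$ exists and satisfies $\bar\Omega/C\le K\le C\bar\Omega$.*

*(ii) If $\bar\sigma>1/(2+\gamma)$, the algorithm is well defined for all $k$, $x^k\to x^*$ and $s_k\to0$. Moreover, there are $C_1,C_2,r>0$ with*
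$$C_1k^{-r}\le N_k\le C_2k^{-1}\qquad\text{for all }k\ge1 .$$

Such starting points exist for all small $\mu_0$: take $P=0$, $S=0$ and a fixed small $Q\ne0$. For these, (i) gives $K\asymp\mu_0^{\gamma-1}$.

**Proof.** We take $\varrho$ small and then $\Omega_*$ large, which makes $\mu_0$ small. Implied constants depend on neither choice, nor on $z^0$. Put

$$\Omega_k:=\frac{\tau_ky_k}{N_k}=\frac{\beta N_k^\gamma y_k}{\mu_k},\qquad\Pi_k:=\prod_{l<k}(1-s_l).$$

We have $\tau_0\le N_0^\gamma<1-\bar\sigma$, and (2.3) gives $\tau^+\le\tau(1-\bar\sigma s)/\theta$. The right side increases with $\tau$ and equals $1-\bar\sigma$ at $\tau=1-\bar\sigma$. So $\tau_k<1-\bar\sigma$ throughout. Consequently $\omega\ge\bar\sigma s^2/\theta$ and $\Pi_k\mu_0\le\mu_k\le\mu_0$.

*One iteration.* Suppose that an iterate has $\|F\|=O(\varrho)$ and $\Omega\ge\bar\Omega^{1/2}$. Since $N=\tau y/\Omega$, Lemma 3.2 applies and gives

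$$P(s)=(1-s)P+\omega\tau\big[Y+O(\varrho+\Omega^{-1})\,y\big]. \tag{4.1}$$

For $s\le1/2$ it also gives

$$\theta Y(s)=(1-s)Y+O(s^2y),\qquad\theta S(s)=(1-s)S+O(s^2). \tag{4.2}$$

An accepted step satisfies $2N\ge\|P(s)-(1-s)P\|\ge\bar\sigma s^2\Omega N/2$. On the other hand, (4.1) and (4.2) give $N(s)\le(1-s+\beta s)N+O(s^2\Omega N)$ for $s\le1/2$. The accepted step therefore satisfies

$$\Omega^{-1}=O(s),\qquad s=O(\Omega^{-1/2}). \tag{4.3}$$

*Several iterations.* Call $k$ *good* if $\Omega_l\ge\bar\Omega^{1/2}$ for all $l<k$ and $\sum_{l<k}s_l^2\le\varrho$. The index $0$ is good. For good $k$, induction with (4.2) yields

$$\mu_kY_k=\Pi_k\mu_0\big(Y_0+O(\varrho)y_0\big),\qquad\|S_k\|\le\|S_0\|+O(\varrho).$$

In particular $y_k\le2y_0$ and $\|F_k\|=O(\varrho)$, which justifies each use of (4.1)–(4.3) in the induction. It follows that

$$\Omega_k\asymp\Pi_k\,\mu_0y_0\,N_k^\gamma/\mu_k^2. \tag{4.4}$$

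For $l<k$, the bracket in (4.1), divided by $y_l$, lies within $1/2$ of $Y_0/y_0$. Hence

$$\|P_k-\Pi_kP_0\|\asymp d_k:=\sum_{l<k}\frac{\Pi_k}{\Pi_{l+1}}\,\omega_l\tau_ly_l .$$

Admissibility gives $\Pi_k\|P_0\|\le\mu_k/\beta$. Also, $(\mu_k+d_k)/\Pi_k$ is nondecreasing. Therefore

$$N_k\asymp\mu_k+d_k,\qquad N_l/\Pi_l=O(N_k/\Pi_k)\quad\text{for }l\le k. \tag{4.5}$$

*Proof of (i).* Let $k$ be good with $N_k>\mu_0/2$. The line search gives $\prod_{l<k}(1-\bar\sigma s_l)\ge\beta/2$. So $\sum_{l<k}s_l=O(1)$ and $\Pi_k\asymp1$. Then $\mu_k\asymp N_k\asymp\mu_0$, and (4.4) gives $\Omega_k\asymp\bar\Omega$. The same holds at all earlier indices. By (4.3), $\sum_{l\le k}s_l^2=O(\bar\Omega^{-1/2})$, so $k+1$ is good.

The lower bound in (4.3) now shows that $K$ exists, is good, and is $O(\bar\Omega)$.

At $K$ we have $\Pi_K\le\mu_K/\mu_0\le1/2$, so $\sum_{l<K}s_l\ge1/2$. Further, $\Pi_K\asymp1$ and $\omega_l\tau_ly_l\asymp s_l^2\bar\Omega\mu_0$ for $l<K$, while $d_K=O(\mu_0)$ by (4.5). Hence $\sum_{l<K}s_l^2=O(1/\bar\Omega)$. The Cauchy–Schwarz inequality gives $\bar\Omega=O(K)$.

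*Proof of (ii).* Choose $a\in(0,1-\gamma)$ with $(1+a)/(2+\gamma)\le\bar\sigma$. Let $k$ be good. The line search and the bound on $\sum s_l^2$ give $N_l=O(\mu_0\Pi_l^{(1+a)/(2+\gamma)})$ for $l\le k$. Apply this to the factor $N_l^{1+\gamma/2}$ of $\alpha_l$, and (4.5) to the factor $N_l^{\gamma/2}$:

$$\alpha_l=O\big(\mu_0^{1+\gamma/2}\,(N_k/\Pi_k)^{\gamma/2}\,\Pi_l^{(1+a+\gamma)/2}\big).$$

We have $\mu_k=\Pi_k(\mu_0+\sum_{l<k}s_l\alpha_l/\Pi_{l+1})$. For $e:=(a+\gamma-1)/2<0$, telescoping gives $\sum_{l<k}s_l\Pi_l^e=O(\Pi_k^e)$. Thus

$$\mu_k\le\Pi_k\mu_0+O\big(\mu_0^{1+\gamma/2}N_k^{\gamma/2}\Pi_k^{(1+a)/2}\big).$$

Since $N_k\ge\Pi_k\mu_0$ and $2-\gamma>1+a$, it follows that $\mu_k^2/N_k^\gamma=O(\mu_0^{2-\gamma}\Pi_k^{1+a})$. By (4.4), $\bar\Omega\,\Pi_k^{-a}=O(\Omega_k)$. Then (4.3) and telescoping give

$$s_k=O(\bar\Omega^{-1/2}\Pi_k^{a/2}),\qquad\sum_{l\le k}s_l^2=O\Big(\bar\Omega^{-1/2}\sum_{l\le k}s_l\Pi_l^{a/2}\Big)=O(\bar\Omega^{-1/2}).$$

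So $k+1$ is good. By induction all indices are good, and $s_k\to0$.

The bound on $s_k$ shows that $\Pi_k^{-a/2}$ has bounded increments. Hence $N_k\ge\mu_0\Pi_k\ge C_1k^{-2/a}$. Finally, $N_k\le1/\Omega_k=O(s_k)$, so $N_{k+1}\le N_k-N_k^2/C'$ for some $C'>0$. This gives $N_k=O(1/k)$, and $\|x^k-x^*\|=O(\mu_k)\to0$. □

We turn to small Armijo constants. Put $\bar\gamma:=(1+\gamma)/(2+\gamma)$ and, for $s\in(0,1/2]$,

$$\vartheta:=(1-s)^{1/(2+\gamma)},\qquad\theta_*:=\vartheta^{1+\gamma},\qquad\tau_*:=1-\frac{1-\theta_*}s,\qquad q_*:=\frac{1-s}{\tau_*}.$$

The quantity $1-\tau_*=(1-(1-s)^{\bar\gamma})/s$ increases with $s$, from $\bar\gamma$ to $2(1-2^{-\bar\gamma})<3/4$. So $1/4<\tau_*\le1-\bar\gamma$.

When $U$ and $Y$ are parallel, the leading terms of Lemma 3.2 give a planar map for $q:=sy/\|U\|$ and $\tau$:

$$q^+=\frac{(1-s)q}{\theta\rho},\qquad\tau^+=\frac{\tau\rho^{1+\gamma}}\theta,\qquad\text{where }\rho:=1-s+\frac{s\tau(1-\tau)q}\theta. \tag{4.6}$$

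Let $T_s$ denote this map in the coordinates $u:=(\log(q/q_*),\log(\tau/\tau_*))$.

**Lemma 4.1** *The point $u=0$ is fixed by $T_s$, and $\rho=\vartheta$ there. There are $c_0,r_0>0$ and norms $\|\cdot\|_s$, uniformly equivalent to $\|\cdot\|$ for $s\in(0,1/2]$, such that*

$$\|T_s(u)\|_s\le(1-c_0s)\|u\|_s\qquad\text{whenever }\|u\|_s\le r_0 .$$

**Proof.** At $u=0$ we have $\theta=\theta_*$ and $\rho=(1-s)/\theta_*=\vartheta$, so $u=0$ is fixed. At this point,

$$\frac{\partial\log\rho}{\partial\log q}=1-\theta_*,\qquad\frac{\partial\log\rho}{\partial\log\tau}=\vartheta-\theta_*,\qquad\frac{\partial\log\theta}{\partial\log\tau}=1-\vartheta .$$

Hence

$$J:=T_s'(0)=\begin{bmatrix}\theta_*&-(1-\theta_*)\\(1+\gamma)(1-\theta_*)&(2+\gamma)\vartheta-(1+\gamma)\theta_*\end{bmatrix}.$$

Its trace and determinant are positive, and

$$1-\operatorname{tr}J+\det J=(2+\gamma)(1-\vartheta)(1-\theta_*)>0,$$
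$$1-\det J=2(1+\gamma)(1-s)^{\bar\gamma}-(2+\gamma)(1-s)-\gamma .$$

The last expression is concave in $s$ and vanishes at $s=0$. At $s=1/2$ it is at least $(1+\gamma)2^{1/3}-1-3\gamma/2>0$. So it is positive on $(0,1/2]$, and the spectral radius of $J$ is less than one.

The matrix $B_s:=(J-I)/s$ extends continuously to $s=0$, where it has trace $(\gamma^2-2)/(2+\gamma)<0$ and determinant $\bar\gamma>0$. The Lyapunov equation

$$B_s^T\Sigma+\Sigma B_s+sB_s^T\Sigma B_s=-I$$

therefore has a unique solution $\Sigma_s$, positive definite and continuous on $[0,1/2]$. With $\|u\|_s^2:=u^T\Sigma_su$ we get $\|Ju\|_s^2=\|u\|_s^2-s\|u\|^2$. Finally, $(T_s(u)-u)/s$ is smooth in $(s,u)$ up to $s=0$. So $T_s(u)=Ju+O(s\|u\|^2)$ uniformly, and the claim follows. □

**Theorem 4.2** *Let Assumption 2.1 hold, and let $\bar\sigma<1/(2+\gamma)$ and $\delta\le\bar\gamma$. There are $\varepsilon_0,C>0$, independent of $c$, such that the following hold whenever*

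$$s=\delta^j\le1/2\quad\text{and}\quad\varepsilon:=s\min\{1,c\}\le\varepsilon_0 .$$

*(i) There is an open set $\mathcal T\subset\{\mu>0,\ \alpha<\mu\}$, with $\bar z$ in its closure, that the algorithm cannot leave. From any point of $\mathcal T$ the iterates converge to $\bar z$, and at every iteration*

$$s_k=s,\qquad\Big|\frac{N_{k+1}}{N_k}-(1-s)^{1/(2+\gamma)}\Big|\le Cs\varepsilon .$$

*(ii) There is $\beta_0\in(0,1]$, depending only on the problem and $c$, with the following property. If $\beta<\beta_0$, every neighborhood of $\bar z$ contains a nonempty open set of admissible starting points for which $z^1\in\mathcal T$.*

Thus, for any $c$, all large $j$ occur. If $c$ is small and $\delta\le1/2$, every $j\ge1$ occurs.

**Proof.** (i) Let $\psi$ be the angle between $U\ne0$ and $Y\neq0$. Define $\mathcal T$, within $\{\mu>0,\ \|w-\bar w\|<\varrho_0\}$, by

$$\|u\|_s<L\varepsilon,\qquad\psi<L\varepsilon,\qquad\|R\|<\eta\|U\|,\qquad\|S\|<\eta,\qquad N<\eta'.$$

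We choose $L$ large, and then $\varepsilon_0$ small with $L^2\varepsilon_0\le1$. For given $c$ and $s$ we then choose $\eta\ll s\varepsilon$, and finally $\eta'\ll\eta$. In this part, the constants in $O(\cdot)$ are independent of $c$, $s$ and $L$, and $o(\cdot)$ refers to $\eta'\to0$.

The set $\mathcal T$ accumulates at $\bar z$. Indeed, since $F(\mu,\cdot)$ is locally invertible, we may prescribe a small $U$ along some $A_i\pi_i$, together with $Y=q_*U/s$, $R=0$, $S=0$ and $\mu=\beta\|U\|^{1+\gamma}/\tau_*$.

On $\mathcal T$ we have $1/5<\tau<3/5$ and $q\asymp1$. Hence $\mu=o(N)$ and $N=(1+O(\eta))\|U\|$. Lemma 3.2 applies, with $E=o(N)$. By (3.3), $\|DU\|=O(\varepsilon)\tau y$.

*The line search.* For a trial step $s'\in[s,1]$, put

$$\Xi(s'):=\frac{s'^2\,\tau(1-\tau)\,q}{s\,(1-s'+s'\tau)}.$$

Lemma 3.2 gives $U(s')=(1-s')U+\Xi(s')\|U\|\,(Y/y+O(\varepsilon))+o(N)$ and $\|R(s')\|=O(\eta N)$. Since $\psi^2\le\varepsilon$,

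$$\frac{N(s')}N=1-s'+\Xi(s')\,(1+O(\varepsilon))+O(\eta), \tag{4.7}$$

and the same formula holds for $\|U(s')\|/\|U\|$. With $t:=s'(1-\tau_*)/s$, the bound on $u$ gives

$$\Xi(s')=s'\,\frac{(1-s)t}{1-st}\,(1+O(L\varepsilon)).$$

If $s'\ge s/\delta$, then $t\ge\bar\gamma/\delta\ge1$, so the fraction is at least one. Then $N(s')/N\ge1-O(L\varepsilon s')$, and $s'$ is rejected.

If $s'=s$, then $N(s)/N=\vartheta+O(L\varepsilon s)$. As $\vartheta\le1-s/(2+\gamma)$ and $\bar\sigma<1/(2+\gamma)$, this step is accepted. The stated bound on the ratio follows.

*Invariance.* By Lemma 3.2 and (3.3), $Y^+=\frac{1-s}\theta Y+O(s\varepsilon y)$. By (4.7), both $N^+/N$ and $\|U^+\|/\|U\|$ equal $\rho+O(s\varepsilon)$. Thus $u^+=T_s(u)+O(s\varepsilon)$, and Lemma 4.1 gives

$$\|u^+\|_s\le(1-c_0s)L\varepsilon+O(s\varepsilon).$$

The distance from $U^+$ to the line through $Y$ is at most $((1-s)\sin\psi+O(s\varepsilon))\|U\|$. We have $(1-s)/\vartheta=\theta_*\le1-s/2$, and $Y$ turns by an angle $O(s\varepsilon)$. Hence

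$$\psi^+\le(1-s/3)L\varepsilon+O(s\varepsilon).$$

For $L$ large, both right sides are less than $L\varepsilon$.

Next, $1-s-\omega=1-s/\theta$ lies in $[0,1-s]$, because $\theta\ge1-s\ge s$. So

$$\|R^+\|/\|U^+\|\le(1-s/3)\eta+o(1)<\eta .$$

For $\eta$ small, the last formula of Lemma 3.2 gives $\|S^+\|\le(1-s/6)\|S\|+C_{c,s}N$, which is less than $\eta$. Thus $z^+\in\mathcal T$. Since $N_k\to0$, these estimates also give $F_k\to0$, and so $z^k\to\bar z$.

(ii) Now $c$ and $s$ are fixed, and $\mu_0\to0$. Evaluate the derivatives $P_\mu$ and $Q_\mu$ at $(0,\bar w)$, and put

$$C_0:=\Big(1+\Big\|P_\mu+c^{-1}\sum_iQ_{\mu,i}A_ib_i\Big\|^2\Big)^{1/2},\qquad\beta_0:=1/C_0,\qquad\hat\tau:=\beta C_0^{1+\gamma}\mu_0^\gamma .$$

Choose a target $\hat e=(\hat e_\xi,\hat e_\lambda,0)=O(\mu_0)$ such that the residual $(P,Q)=M\hat e$ has

$$R=0,\qquad U\text{ along some }A_i\pi_i,\qquad\|U\|=\tau_*^{1/(1+\gamma)}C_0\mu_0,\qquad Y=q_*U/s .$$

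We look for $w^0=\bar w+(e_\xi,e_\lambda,0,0)$ with $e=O(\mu_0)$. For such a point $\Delta w=O(\mu_0)$. Let $p_i$ be the coefficient of $A_i$ in $P_\mu$, and omit the index $i$. Up to errors $O(\mu_0^2)$, (3.4) gives $\Delta\nu=O(\tau_0\mu_0)$ and

$$\begin{aligned}W\Delta\xi-b\Delta\lambda&=-(We_\xi-be_\lambda)-\tau_0\mu_0p,\\ b^T\Delta\xi+c\Delta\lambda&=-\tau_0(b^Te_\xi+ce_\lambda)+(1-2\tau_0)\mu_0Q_\mu .\end{aligned} \tag{4.8}$$

In (4.8), replace $\tau_0$ by $\hat\tau$, and prescribe $\Delta\xi=\hat\tau(\hat e_\xi-e_\xi)$ and $\Delta\lambda=\hat e_\lambda-e_\lambda$. The result is a linear system for $e$. At $\hat\tau=0$ it reads

$$We_\xi=b\hat e_\lambda,\qquad c(\hat e_\lambda-e_\lambda)=\mu_0Q_\mu ,$$

which is nonsingular. So for small $\mu_0$ it has a solution $e=O(\mu_0)$, and this defines $z^0$. The solution satisfies $We_\xi-be_\lambda=c^{-1}\mu_0Q_\mu b+o(\mu_0)$.

It follows that $N_0=(C_0+o(1))\mu_0$ and $\tau_0=(1+o(1))\hat\tau$. In particular, $z^0$ is strictly admissible when $\beta<\beta_0$.

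Because $\gamma<1$, we have $\mu_0=o(\hat\tau)$. So the true $\Delta\xi$ and $\Delta\lambda$ differ from the prescribed ones by $o(\hat\tau\mu_0)$. By (3.5), the full step leads to

$$v^1=\bar v+\hat e+o(\mu_0),\qquad\zeta^1=\bar\zeta+o(1),\qquad\mu_1=o(\mu_0).$$

At this point $(P,Q)=M\hat e+o(\mu_0)$ and $S=o(1)$. Therefore $\tau_1=(N_1/N_0)^{1+\gamma}\to\tau_*$, and the point lies in $\mathcal T$ for small $\mu_0$.

Bernoulli's inequality gives $\bar\gamma^{1+\gamma}\ge1-\bar\gamma\ge\tau_*$. Hence $\lim N_1/N_0\le\bar\gamma<1-\bar\sigma$, and the full step is accepted. All these inequalities are strict, so they persist in a neighborhood of $z^0$. □

The slow rates are not inherent in the system $\mathcal H(z)=0$, as the next result shows.

**Proposition 4.1** *Let Assumption 2.1 hold, and let $\gamma<1/3$. Let $\mu$ be sufficiently small, and let $w$ be near $\bar w$ with $\|F\|\le\mu$. Take two full steps (2.2), both with $\alpha$ replaced by $\mu^+:=\mu^{1+\gamma}$. The resulting point satisfies $\|F\|\le\mu^+$ and $N\le2\mu^+$. Repeating this cycle therefore gives convergence of order $1+\gamma$ per cycle.*

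**Proof.** Formulas (3.4) and (3.5) hold for any target $\alpha=\tau\mu$. In the first step, $\tau=\mu^\gamma$ and $\Delta w=O(\mu)$, so afterwards $\|F\|=O(\mu^{1-\gamma})$. In the second step $\tau=\theta=1$, so it is an ordinary Newton step for $F(\mu^+,\cdot)=0$. It gives $\|F\|=O(\mu^{2-2\gamma})$, which is at most $\mu^{1+\gamma}$ because $\gamma<1/3$. The bound on $N$ follows from (3.1). □

**Remarks on Theorems 4.1 and 4.2**

1. Along these runs the Jacobians are nonsingular and the iterates are asymptotically weakly nondegenerate in the sense of [5]. So the slowness is not caused by a failure of Assumptions 4.1, 4.4 or 4.5 of [10].

2. For problem (2.1) we have $P_\mu=0$ and $Q_\mu=0$. Hence $\beta_0=1$, and Theorem 4.2(ii) places no further restriction on $\beta$.

3. We do not claim that every run is slow. The open sets in Theorem 4.2(ii) may be thin. The asymptotic rate remains open when $\bar\sigma=1/(2+\gamma)$, and when $\bar\sigma<1/(2+\gamma)$ with $\delta>\bar\gamma$, although Theorem 4.1(i) applies in both cases. The value $\gamma=1$, which [10] also permits, is not treated.

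## 5 Comparison with Numerical Results

The experiments in [10] use $\gamma=0.2$, $\delta=0.5$ and $\sigma=10^{-5}$, which satisfy the parameter conditions of Theorem 4.2. A run locked at $s=2^{-j}$ evaluates $\mathcal H$ exactly $j+1$ times per iteration. Table 1 lists the factor $\vartheta$ and the number of iterations that it needs to reduce the residual by $10^{-6}$. Beside these are four of the slow runs reported in [10] for the MacMPEC collection [13].

**Table 1: Predicted and reported iteration counts**

| $s$ | $\vartheta$ | Predicted iterations | Predicted evaluations per iteration | Reported run: iterations (evaluations per iteration) |
|---|---|---|---|---|
| 1/2 | 0.730 | 44 | 2 | kth1: 44 (2.4) |
| 1/4 | 0.877 | 106 | 3 | qpec1: 108 (2.9); desilva: 124 (3.0) |
| 1/8 | 0.941 | 228 | 4 | ex9.1.5: 198 (3.9) |

This comparison is only an illustration. We selected these runs and did not repeat them, not every slow run in [10] fits as well, and we have verified neither Assumption 2.1 nor the bound $\varepsilon\le\varepsilon_0$ for them. The agreement suggests that stepsize locking also occurs from ordinary starting points.
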